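# HOW FAST MUST THE SECOND TABLE TRACK? A CUBE-ROOT THRESHOLD FOR ASYMMETRIC DOUBLE Q-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asymmetric tracking double Q-learning (AT-DQ) selects actions with one table and evaluates them with a second, which follows the first with step-size $\tau\alpha$. Suppose that state–action pairs are drawn i.i.d. from an arbitrary positive distribution whose largest and smallest probabilities have ratio at most $\kappa$. Call the algorithm stable if, for all small $\alpha$, its expected error decays exponentially in $\alpha k$ to a floor of order $\sqrt\alpha$. The known sufficient condition requires $\tau$ of order $\kappa^2/(1-\gamma)$. We show that, for every fixed $\kappa>1$, the correct order as $\gamma\to1$ is $(1-\gamma)^{-1/3}$. If $\tau\ge12\kappa(1-\gamma)^{-1/3}$, then AT-DQ is stable on every finite Markov decision process (MDP), with non-explicit constants. If $1\le\tau\le c_*(1-1/\kappa)^{2/3}(1-\gamma)^{-1/3}$, where $c_*>0$ is an absolute constant, then for some finite MDP and sampling distribution the mean dynamics have a periodic orbit and stability fails.

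## 1 INTRODUCTION

Double Q-learning (van Hasselt, 2010) counters maximization bias by assigning the selection and the evaluation of an action to different tables. In Double DQN (van Hasselt et al., 2016), the evaluator is a lagged copy of the selector. Anonymous (2027) introduced a tabular version, AT-DQ, in which the sampled entry of the second table moves toward that of the first with step-size $\beta=\tau\alpha$. Using a joint spectral radius (JSR) certificate, that paper proves a finite-time error bound whenever

$$\tau>\gamma\Big(\kappa+\frac{(1+\gamma)\kappa^2}{1-\gamma}\Big),\qquad \kappa=\frac{d_{\max}}{d_{\min}}.\tag{1}$$

Its experiments indicate that a large ratio $\tau$ weakens the bias reduction, so it matters how far (1) can be relaxed. The JSR cannot decide this, because it allows policy sequences that greedy selection never produces.

We work with greedy selection itself and find the exponent $1/3$. It arises from three factors of $1/\tau$. For fixed $\kappa$, a persistent oscillation of size $E$ has speed at most of order $E/\tau$. The two tables then differ by order $E/\tau^2$. To first order this difference is a time delay, which cannot deepen a minimum, and the remainder has order $E/\tau^3$. The oscillation survives only if this remainder replaces the amount $(1-\gamma)E$ removed by discounting.

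The paper makes three contributions. First, we prove stability for $\tau\ge12\kappa(1-\gamma)^{-1/3}$. Second, we give a method for turning idealized periodic waveforms into an exact orbit of the mean dynamics on a finite MDP. Finally, we design waveforms that attain all three factors, which shows that the exponent is optimal for every fixed $\kappa>1$.

## 2 RELATED WORKS

Finite-time bounds for double Q-learning with a fair table selector are due to Xiong et al. (2020) and Zhao et al. (2021). Lee (2026a;b) develops switching certificates for Q-learning and for target updates. The closest work is Anonymous (2027). Besides proving (1), it exhibits an unstable switching mode and a simulation for classical double Q-learning, but gives no necessary condition for AT-DQ. Ren et al. (2021) find spurious fixed points of double Q-learning under approximation error. Unequal update rates are known to break Monte Carlo exploring starts (Oliviers & Vinnicombe, 2026) and differential TD learning (Antrobius & Zhang, 2026).

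Several of our tools come from elsewhere. The recursion behind Lemma 2 is a continuous-time relative of those for Krasnosel'skii–Mann iterations (Baillon & Bruck, 1996; Bravo et al., 2019). We solve it with a concave barrier in the manner of Ishii & Lions (1990). The passage to the mean dynamics follows Borkar & Meyn (2000) and Benaïm et al. (2005). Phase-shifted copies of one waveform are a classical device in symmetric networks (Aronson et al., 1991).

## 3 PRELIMINARIES

### 3.1 Notation

Norms are sup norms unless marked otherwise, and $\partial=d/dt$. For a $T$-periodic function $f$, put $\omega=2\pi/T$ and $\hat f(k)=T^{-1}\int_0^Tf(t)e^{-ik\omega t}dt$. For a measure $\nu$ on $\mathbb R/T\mathbb Z$, put $\hat\nu(k)=\int e^{-ik\omega\phi}\nu(d\phi)$. For every real $a$, the operator $(1+a\partial)^{-1}$ acts on periodic functions as convolution with a probability measure.

### 3.2 Asymmetric tracking double Q-learning

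Consider a finite MDP with kernel $P$, discount $\gamma\in(0,1)$, rewards bounded by $R_{\max}$, and optimal values $Q^*,V^*$. Given a sample $(s,a,r,s')$, AT-DQ picks $a'\in\arg\max Q^1_k(s',\cdot)$ and changes only the following entries:

$$\begin{aligned}Q^1_{k+1}(s,a)&=Q^1_k(s,a)+\alpha\big(r+\gamma Q^2_k(s',a')-Q^1_k(s,a)\big),\\ Q^2_{k+1}(s,a)&=Q^2_k(s,a)+\tau\alpha\big(Q^1_k(s,a)-Q^2_k(s,a)\big).\end{aligned}$$

Write $z_k=(x_k,y_k)=(Q^1_k-Q^*,Q^2_k-Q^*)$ and $B=\max\{\|Q_0^1\|,\|Q_0^2\|,R_{\max}/(1-\gamma)\}$.

### 3.3 Assumption and definitions

**Assumption 1.** *The pairs $(s,a)$ are i.i.d. with law $d>0$, and $d_{\max}/d_{\min}\le\kappa$. Both $\alpha$ and $\tau\alpha$ lie in $(0,1]$.*

As in Example 1 of Anonymous (2027), $d$ need not be stationary for a behavior policy. The *rate* of a pair $i$ is $\lambda_i=d(i)/d_{\min}\in[1,\kappa]$, and $\Lambda=\operatorname{diag}(\lambda_i)$.

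**Definition 1.** *For a given MDP, $d$ and $\tau$, AT-DQ is* stable *if there are $K,c,\bar\alpha>0$ such that*

$$\mathbb E\|z_k\|\le Ke^{-c\alpha k}\|z_0\|+KB\sqrt\alpha\tag{2}$$

*for all $\alpha\le\bar\alpha$, all initial tables and all $k\ge0$.*

Theorem 3 of Anonymous (2027) gives (2) under (1).

### 3.4 Mean dynamics

Let $g(s,a)=V^*(s)-Q^*(s,a)$. A stochastic policy $\mu$ is *greedy* at $z=(x,y)$ if each $\mu(s)$ is supported on $\arg\max_a(x-g)(s,a)$. With $\Pi^\mu$ denoting the average over actions under $\mu$, set

$$F_g(z,\mu)=\big(\Lambda(\gamma P\Pi^\mu(y-g)-x),\ \tau\Lambda(x-y)\big).$$

The algorithm then reads

$$z_{k+1}=z_k+\Delta F_g(z_k,\mu_k)+\xi_k,\qquad\Delta=\alpha d_{\min},\tag{3}$$

where $\mu_k$ is greedy at $z_k$ and $\xi_k$ is a martingale difference. A *solution* is a locally Lipschitz path with $\dot z=F_g(z,\mu_t)$ a.e., for a measurable greedy choice $\mu_t$.

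We allow any $g$ in the compact set $\mathcal G=\{g\in[0,\infty]^{\mathcal S\times\mathcal A}:\min_ag(s,a)=0\ \forall s\}$. Multiplying $z$ and $g$ by the same positive number preserves solutions. Greedy actions satisfy $g(s,a)\le2\|x\|$, so for greedy $\mu$,

$$\|F_g(z,\mu)\|\le L\|z\|,\qquad L=4\kappa(1+\tau).\tag{4}$$

**Lemma 1.** *Let $g_m\to g$ in $\mathcal G$, and fix a compact time interval. Let the paths $z^m$ be either solutions for $g_m$, or interpolations $t\mapsto z_{\lfloor t/\Delta_m\rfloor}$ of recursions (3) for $g_m$. In the second case, assume that $\Delta_m\to0$ and that the partial sums of $\xi_k$ over the interval tend to zero uniformly. If the initial values converge, then a subsequence converges uniformly to a solution for $g$.*

Appendix A.1 contains the proof.

## 4 STABILITY ABOVE THE CUBE ROOT

Consider a bounded solution on $(-\infty,0]$, for any $g\in\mathcal G$. Let $E=\sup_t\|x(t)\|$, and let $v$ be the Lipschitz constant of $x$. The first lemma says that such a solution moves slowly.

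**Lemma 2.** $v\le242\,\kappa^2E/\tau$.

The second says that it must move quickly to stay away from zero.

**Lemma 3.** $(1-\gamma)E\le6\kappa v/\tau^2$.

The proofs are in Appendices A.2 and A.3. Together, the lemmas force $E=0$ when $\tau^3>1452\kappa^3/(1-\gamma)$.

**Theorem 1.** *Under Assumption 1, AT-DQ is stable on every finite MDP whenever $\tau\ge12\kappa(1-\gamma)^{-1/3}$. The constants in (2) may depend on $P,d,\gamma,\tau$.*

Appendix A.4 contains the proof. For $\gamma=0.99$ and $\kappa=10$, condition (1) asks for $\tau>19{,}710$, whereas $\tau\ge557$ suffices here.

## 5 PERIODIC ORBITS BELOW THE CUBE ROOT

We first allow a continuum of actions, one for each time $\phi$, and break ties as we please.

**Definition 2.** *A* relaxed cycle with gain $\gamma_0$ *consists of smooth $T$-periodic functions $V,f_1,f_2$ with $\hat f_1(1)\neq0$, together with a $T$-periodic function $X=X_{j,\phi}$ and a rate $\lambda=\lambda_{j,\phi}\in[1,\kappa]$ for each $j\in\{1,2\}$ and each time $\phi$, such that:*

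*(a) $X\le V$ everywhere, and $X(\phi)=V(\phi)$;*

*(b) $Y=(1+\partial/(\tau\lambda))^{-1}X$ satisfies $Y(\phi)=f_j(\phi)$;*

*(c) $(1+\partial/\lambda)X=\mathrm{const}+\nu_1*f_1+\nu_2*f_2$, where $\nu_1,\nu_2\ge0$ have combined mass at most $\gamma_0$, and $|\hat\nu_i(k)|=O(|k|^{-3})$ uniformly in $j,\phi$.*

Condition (a) says that action $\phi$ is greedy at time $\phi$. Condition (b) says that state $j$ then reports the value $f_j(\phi)$. Condition (c) says that the Bellman target is a reward plus a discounted mixture of phase shifts of the reported values.

**Proposition 1.** *There is an absolute constant $c_1>0$ such that, for all $\kappa>1$ and $\tau\ge1$, a relaxed cycle exists with $\gamma_0\le1-c_1(1-1/\kappa)^2/\tau^3$.*

The waveform, built in Appendix A.5, is a smoothed square wave. Switching between fast and slow actions varies the delay and keeps its edges steep. The same switching produces short pulses on the edges, and actions fed by these pulses hold the lower plateau down.

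**Proposition 2.** *Suppose that a relaxed cycle has gain $\gamma_0<\gamma$. Then there are a finite MDP with discount $\gamma$ and a law $d$ with $d_{\max}/d_{\min}\le\kappa$ whose mean dynamics have a nonconstant periodic solution. It is the only forward solution from its initial point.*

Appendix A.6 contains the proof.

**Theorem 2.** *There is an absolute constant $c_*>0$ with the following property. If $\kappa>1$ and*

$$1\le\tau\le c_*(1-1/\kappa)^{2/3}(1-\gamma)^{-1/3},\tag{5}$$

*then there are a finite MDP with discount $\gamma$, a law $d$ as in Assumption 1, initial tables and $\epsilon_0>0$ such that, for every $t<\infty$,*

$$\lim_{\alpha\to0}\mathbb P\Big(\min_{k\le t/\alpha}\|z_k\|\ge\epsilon_0\Big)=1.$$

*In particular, AT-DQ is not stable on this instance.*

Appendix A.7 contains the proof. Let $\tau^*(\gamma,\kappa)$ be the infimum of those $\tau_0$ for which every $\tau\ge\tau_0$ gives stability on every finite MDP under Assumption 1. The two theorems yield the following.

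**Corollary 1.** *For every fixed $\kappa>1$, $\tau^*(\gamma,\kappa)=\Theta\big((1-\gamma)^{-1/3}\big)$ as $\gamma\to1$.*

**Remark 1.** At any fixed $\tau\ge1$, an imbalance $\kappa=1+O(\sqrt{1-\gamma})$ already satisfies (5) as $\gamma\to1$. We do not show that the orbit attracts nearby points. Theorem 2 therefore rules out (2), but makes no claim about $k\to\infty$ at fixed $\alpha$.

## 6 CONCLUSION

For any fixed bound $\kappa>1$ on the sampling imbalance, the tracking ratio that AT-DQ needs grows as the cube root of the effective horizon. Our two bounds do not match in their dependence on $\kappa$. The construction does not cover $\kappa=1$ or $\tau<1$, and we have not estimated the size of its MDP.

## A PROOFS

### A.1 Proof of Lemma 1

Uniformly on the interval, $z^m(t)=z^m(0)+\int_0^tF_{g_m}(z^m,\mu^m)+o(1)$. By (4), Grönwall's inequality and the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitz path $z$. Passing to a further subsequence, $\mu^m\to\mu$ weak-* in $L^\infty$.

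An action that is not greedy at $z(t)$ is not greedy for $z^m$ near $t$ once $m$ is large. Hence $\mu$ is greedy a.e. Actions with $g=\infty$ are never selected for large $m$, and on the other actions $y^m-g_m\to y-g$ uniformly. The integral equation therefore passes to the limit. □

### A.2 Proof of Lemma 2

Define

$$V_s(t)=\max_a(x(t)-g)(s,a),\qquad U(t)=\Pi^{\mu_t}(y(t)-g),\qquad u=\gamma PU.$$

Boundedness on $(-\infty,0]$ gives

$$x_i(t)=\int_0^\infty\lambda_ie^{-\lambda_ir}u_i(t-r)\,dr,\qquad (x_i-y_i)(t)=\int_0^\infty e^{-\tau\lambda_ir}\dot x_i(t-r)\,dr.\tag{6}$$

Also, $y_i(t)$ is an average of past values of $x_i$. Thus $p=\sup_t\|x-y\|$ satisfies

$$p\le\min\{2E,\ v/\tau\},\qquad|U_s-V_s|\le p.\tag{7}$$

If $p=0$, then $x=y$ is constant and $v=0$. Assume from now on that $p>0$.

Let $m(r)=\sup_{t\le0}\|x(t)-x(t-r)\|$. By (7),

$$|u_i(t_1)-u_i(t_2)|\le\gamma\big(m(|t_1-t_2|)+2p\big).\tag{8}$$

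Fix $i$, write $\lambda=\lambda_i$, and let $S,S'$ be independent exponential variables of rate $\lambda$. The first identity in (6) gives

$$x_i(t)-x_i(t-r)=\mathbb E\big[\mathbf 1_{S<r}\big(u_i(t-S)-u_i(t-r-S')\big)\big].$$

Consequently,

$$|x_i(t)-x_i(t-r)|\le\gamma\,\mathbb E\big[\mathbf 1_{S<r}\big(m(r-S+S')+2p\big)\big].\tag{9}$$

Take the barrier $\varphi(r)=22E(1-e^{-\theta r})$, where $\theta=\kappa\sqrt{p/(2E)}\le\kappa$. Direct integration yields

$$\varphi(r)-\mathbb E\big[\mathbf 1_{S<r}\varphi(r-S+S')\big]=\frac{22E\theta^2}{\lambda+\theta}\int_0^re^{-\lambda s-\theta(r-s)}ds.$$

For $\theta r\le1$, the right side is at least

$$\frac{22E\theta^2}{2e\kappa^2}\,\mathbb P(S<r)\ge2p\,\mathbb P(S<r).$$

Put $J=\sup_{r\ge0}(m-\varphi)\in[0,2E]$. For $\theta r\le1$, inequality (9) now gives $m(r)\le\varphi(r)+\gamma J$. For $\theta r>1$, we have $m(r)\le2E\le\varphi(r)$. Hence $J\le\gamma J$, so $J=0$ and $v\le\varphi'(0)=22E\theta$. Squaring and using (7),

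$$v^2\le242\kappa^2Ep\le242\kappa^2Ev/\tau.\qquad\square$$

### A.3 Proof of Lemma 3

Keep the notation of A.2. Let $\bar x=\sup_{i,t}x_i(t)$. Since $U_s\le\bar x$, (6) gives $\bar x\le\gamma\bar x$. Thus $x\le0$ and $\inf_{i,t}x_i(t)=-E$. Every state has an action with $g=0$, so $h_s=V_s+E\ge0$.

Let $t\le-1/\tau$, let $i=(s,a)$ be greedy at time $t$, and write $\lambda=\lambda_i$. From $\dot x_i=\lambda(u_i-x_i)$ and (8), for a.e. $t_1,t_2$,

$$|\dot x_i(t_1)-\dot x_i(t_2)|\le2\lambda\big(v|t_1-t_2|+p\big).$$

Let $S$ be exponential of rate $\tau\lambda$, and let $S'$ be uniform on $[0,1/\tau]$. Then $\mathbb E(S+S')\le3/(2\tau)$. By (6) and (7),

$$\begin{aligned}(x_i-y_i)(t)=\frac{\mathbb E\,\dot x_i(t-S)}{\tau\lambda}&\le\frac{\mathbb E\,\dot x_i(t+S')}{\tau\lambda}+\frac{5v}{\tau^2}\\&=\frac{x_i(t+1/\tau)-x_i(t)}{\lambda}+\frac{5v}{\tau^2}\le h_s(t+1/\tau)+\frac{5v}{\tau^2}.\end{aligned}$$

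The last step uses $x_i(t)-g_i=V_s(t)\ge-E$ and $\lambda\ge1$. Therefore

$$U_s(t)+E\ge h_s(t)-h_s(t+1/\tau)-5v/\tau^2.\tag{10}$$

Now fix any $t\le0$ and $\lambda\in[1,\kappa]$. Apply (10) at the times $t-r$ with $r\ge1/\tau$, and use $U_s+E\ge h_s-p$ for $r<1/\tau$. This gives

$$\int_0^\infty\lambda e^{-\lambda r}\big(U_s(t-r)+E\big)dr\ge(1-e^{-\lambda/\tau})\int_0^\infty\lambda e^{-\lambda r}h_s(t-r)\,dr-\frac{5v}{\tau^2}-\frac{\lambda p}\tau\ge-\frac{6\kappa v}{\tau^2}.$$

By (6), every $x_i(t)$ is at least $-\gamma(E+6\kappa v/\tau^2)$. Taking the infimum proves the lemma. □

### A.4 Proof of Theorem 1

Since $12^3>1452$, Lemmas 2 and 3 show that every bounded solution on $(-\infty,0]$ vanishes.

**Uniform decay of solutions.** We claim that, for some $t_0>0$, every solution for every $g\in\mathcal G$ satisfies $\|z(t_0)\|\le\|z(0)\|/4$.

Otherwise there are solutions $z^m$ on $[0,m]$ with $\|z^m(0)\|=1$ and $\|z^m(m)\|>1/4$. Let $t_m$ maximize $(1+t)\|z^m(t)\|$. By (4), $(1+m)/4\le(1+t_m)e^{Lt_m}$, so $t_m\to\infty$. The rescaled solutions $z^m(t_m+t)/\|z^m(t_m)\|$ have norm $1$ at $t=0$, and norm at most $(1+t_m)/(1+t_m+t)$ on $[-t_m,0]$. Lemma 1 and a diagonal argument produce a nonzero bounded solution on $(-\infty,0]$, which is a contradiction.

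**The noise.** Every update is a convex combination of numbers in $[-B,B]$, so both tables remain in that range. Hence $\mathbb E\|\xi_k\|_2^2\le4\alpha^2B^2(1+\tau^2)$. Let $M$ be the largest norm of a partial sum of the $\xi_k$ over a given block of at most $t/\Delta$ steps. Doob's inequality gives

$$\mathbb EM\le4B\sqrt{(1+\tau^2)\,t\,\alpha/d_{\min}}.\tag{11}$$

**One block.** Let $n=\lfloor t_0/\Delta\rfloor$, and consider the $n$ steps starting at $k$. By (4), all iterates in this block have norm at most $e^{Lt_0}(\|z_k\|+M)$.

There is $\epsilon>0$ such that $\Delta\le\epsilon$ and $M\le\epsilon\|z_k\|$ imply $\|z_{k+n}\|\le\|z_k\|/2$. Indeed, a sequence of counterexamples with $\epsilon\to0$, rescaled by $\|z_k\|$, would contradict the claim above by Lemma 1. Thus, for $\Delta\le\epsilon$, every sample path satisfies

$$\|z_{k+n}\|\le\tfrac12\|z_k\|+e^{Lt_0}(1+1/\epsilon)M.$$

Taking expectations, iterating over blocks, and using (11) and the within-block bound gives (2). □

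### A.5 Proof of Proposition 1

Let $\varepsilon\le1/4$ be a sufficiently small absolute constant. In this proof, $C$ denotes absolute constants that do not depend on $\varepsilon$. Set

$$\delta=\frac{1-1/\kappa}{\tau},\qquad\theta=\frac{1+1/\kappa}{2\tau},\qquad b=\varepsilon\delta,\qquad\eta=\frac\varepsilon\tau.$$

**Step 1: the wave.** Let $G(w)=(1-w^2)(1+\eta-w^2)$. Let $W$ solve $\ddot W=b^2G'(W)/2$ with $W(0)=0$ and $\dot W(0)=b\sqrt{1+\eta}$. Then $\dot W^2=b^2G(W)$, so $W$ oscillates between $\pm1$. Its period is $T=(4/b)\int_0^1G^{-1/2}$, and $W(t+T/2)=-W(t)$. Moreover,

$$\frac2b\le T\le\frac{C\ln(1/\eta)}b,\qquad b(1-|W|)\le|\dot W|\le b(1+\eta-W^2).\tag{12}$$

The upper bound on $T$ follows from $G(w)\ge(1-w)(1-w+\eta)$ on $[0,1]$.

Define odd polynomials by $P_0(w)=w$ and $P_{j+1}=GP_j''+G'P_j'/2$. Then

$$W^{(2j)}=b^{2j}P_j(W),\qquad W^{(2j+1)}=b^{2j}P_j'(W)\dot W,\qquad P_{j+1}(1)=-\eta P_j'(1).\tag{13}$$

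In particular,

$$|W^{(i)}|\le Cb^i(1+W+\eta),\qquad1\le i\le6.\tag{14}$$

**Step 2: actions that differ only in their rate.** Define

$$V=(1+\partial/\tau)(1+\partial/(\kappa\tau))W,\qquad Y_\lambda=(1+\partial/(\tau\lambda))^{-1}V,\qquad\bar Y=W+\theta\dot W.$$

Then $Y_1=\bar Y-\delta\dot W/2$ and $Y_\kappa=\bar Y+\delta\dot W/2$. By continuity in $\lambda$, the choice $X=V$ can produce any value

$$Y(\phi)\in\big[\bar Y(\phi)-\tfrac\delta2|\dot W(\phi)|,\ \bar Y(\phi)+\tfrac\delta2|\dot W(\phi)|\big].\tag{15}$$

**Step 3: the first output.** Put $a=1+\theta/2$ and $\mathcal D=(1+\partial)^2(1-a\partial)^2$. The coefficient of $\dot W$ in $\mathcal DV$ is $2-2a+2\theta=\theta$. By (13),

$$\mathcal DV=\bar Y+A(W)+\tilde A(W)\dot W.$$

Here $A$ is an odd polynomial, $|A'|+|\tilde A|\le Cb^2$ on $[-1,1]$, and $|A(1)|\le C_0b^2\eta$ for an absolute constant $C_0>0$. Define

$$\chi=2C_0b^2\eta\le1,\qquad\gamma_0=\frac1{1+\chi},\qquad f_1=1+(1+\chi)\big(\mathcal DV-1-A(1)\big).$$

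The choice $X=V$ satisfies (c) at every rate $\lambda\in[1,\kappa]$, because

$$(1+\partial/\lambda)V=\mathrm{const}+\gamma_0\Big[\tfrac1\lambda+\big(1-\tfrac1\lambda\big)(1+\partial)^{-1}\Big](1+\partial)^{-1}(1-a\partial)^{-2}f_1.$$

On $[0,T/2]$, the function $W$ is concave and so lies above the triangle wave of height $1$. Hence $|\hat W(1)|\ge4/\pi^2$. All Fourier multipliers leading from $W$ to $f_1$ have modulus at least $1$, so $|\hat f_1(1)|\ge4/\pi^2$.

Next, write $f_1-\bar Y=\rho(W)+\tilde\rho(W)\dot W$, where

$$\rho(w)=\chi(w-1)+(1+\chi)\big(A(w)-A(1)\big),\qquad|\rho'|+|\tilde\rho|\le Cb^2.$$

We have $\rho(1)=0$. Since $A$ is odd and $|A(1)|\le\chi/2$, we also have $-4\chi\le\rho(-1)\le0$. Compare $W$ with the nearer of $\pm1$ and use (12) to obtain

$$-Cb|\dot W|-4\chi\mathbf 1_{W<0}\le f_1-\bar Y\le Cb|\dot W|.\tag{16}$$

Let $I=\{t:1+W(t)\le\eta\}$ be the lower plateau. If $t\notin I$ and $W(t)<0$, then $|\dot W|\ge b\eta$, and so $\chi\le Cb|\dot W|$. For small $\varepsilon$, it follows that $f_1(\phi)$ lies in the interval (15) for every $\phi\notin I$.

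On $I$ we have $|\dot W|\le3b\eta$, and (16) gives

$$Y_1-C\delta b\eta\le f_1\le\bar Y+\tfrac\delta2|\dot W|.\tag{17}$$

It remains to construct $f_2$ and to reach the values in (17) that lie below $Y_1$.

**Step 4: the second output.** Fix a smooth function $\psi$ supported in $[-1,1]$, with $0\le\psi\le1=\psi(0)$. Define

$$\sigma(t)=\sigma_0\sum_{l\in\mathbb Z}\psi\big(\tau(t-lT/2)\big),\qquad\sigma_0=\frac{c_0\delta b}\tau,\qquad f_2=\bar Y+4(1+\partial/\tau)^3(1+\partial)\sigma.$$

The difference $f_2-\bar Y$ has size at most $C\tau\sigma_0$. It is supported within distance $1$ of the zeros of $W$, where $|\dot W|\ge b/2$. Choose the absolute constant $c_0>0$, independently of $\varepsilon$, so that $f_2(\phi)$ always lies in (15). This settles $j=2$.

Shifting by $T/2$ changes the sign of $\bar Y$ and preserves $\sigma$. Therefore

$$(1+\partial)\sigma=\tfrac18(1+\partial/\tau)^{-3}\big(f_2+f_2(\cdot+T/2)\big).\tag{18}$$

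Thus every shift of $\sigma$ satisfies (c) at rate $1$, with mass $1/4$.

**Step 5: sinusoids that touch $V$ from below.** By (14), $V\ge-1-\eta$. Fix a smooth cutoff $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put

$$\underline V=-1-\eta+\vartheta\big((1+W)/\eta\big)\,(V+1+\eta).$$

Then $\underline V\le V$, with equality on $I$. By (14), $\Gamma=\|\partial^2\underline V\|\le Cb^2\eta$, and periodicity gives $\|\partial\underline V\|\le\Gamma T$. For $\phi\in I$, define

$$S_\phi(\phi+r)=\underline V(\phi)+\partial\underline V(\phi)\frac{\sin\omega r}\omega-\Gamma T^2(1-\cos\omega r).$$

For $|r|\le T/2$, we have $|r-\omega^{-1}\sin\omega r|\le\omega r^2/2$ and $1-\cos\omega r\ge8r^2/T^2$. Taylor's formula then yields

$$(\underline V-S_\phi)(\phi+r)\ge(8-\pi-\tfrac12)\Gamma r^2\ge0.$$

So $S_\phi\le V$, with equality at $\phi$. By (12), the amplitude of $S_\phi$ is at most $C\eta\ln^2(1/\eta)$, and $\omega\le1$.

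We use the following identity here and in A.6. If $k\ge1$, $\hat f(k)\ne0$, $c\in\mathbb C$ and $w=c/\hat f(k)$, then

$$\nu(r)=\tfrac2T\big(|w|+\operatorname{Re}(we^{ik\omega r})\big)\ge0,\qquad\int_0^T\nu=2|w|,\qquad\nu*f=\mathrm{const}+2\operatorname{Re}(ce^{ik\omega t}).\tag{19}$$

Apply it with $f=f_1$ and $k=1$. For small $\varepsilon$, it shows that $S_\phi$ satisfies (c) at rate $1$, with mass at most $1/4$.

**Step 6: holding the plateau down.** For $\phi\in I$, let

$$\tilde X_\phi=S_\phi+\sigma(\cdot-\phi)-\sigma_0.$$

This function satisfies (a). By Steps 4 and 5, it satisfies (c) at rate $1$, with mass at most $1/2\le\gamma_0$. Since $\sigma(-r)=0$ for $1/\tau\le r\le2/\tau$,

$$\big((1+\partial/\tau)^{-1}\tilde X_\phi\big)(\phi)\le Y_1(\phi)-(e^{-1}-e^{-2})\sigma_0\le Y_1(\phi)-\sigma_0/5.$$

Convex combinations of $V$ and $\tilde X_\phi$ at rate $1$ also satisfy (a) and (c). They produce every value of $Y(\phi)$ in $[Y_1(\phi)-\sigma_0/5,\ Y_1(\phi)]$.

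For small $\varepsilon$, we have $C\delta b\eta=C\varepsilon\delta b/\tau\le\sigma_0/5$. This interval and (15) therefore cover (17), which settles $j=1$. Finally,

$$1-\gamma_0\ge\chi/2=C_0\varepsilon^3(1-1/\kappa)^2/\tau^3.\qquad\square$$

### A.6 Proof of Proposition 2

A *type* is a finite list of actions $a$, each with a rate $\lambda_a$ and a $T$-periodic function $X_a$. Its *output* at time $t$ is $Y_a(t)$ for an action maximizing $X_a(t)$, where $Y_a=(1+\partial/(\tau\lambda_a))^{-1}X_a$. The MDP will consist of $N$ phase-shifted copies of each type.

We choose the parameters in the order $q$, then $(n,M)$, then $\zeta$, then $N$. Constants in $O(\cdot)$ depend only on the relaxed cycle, $\tau$ and $\kappa$.

**Step 1: finitely many actions.** By (a) and (c), the functions $X_{j,\phi}$ are uniformly bounded and uniformly Lipschitz. Given a small $q>0$, choose $n$ with $T/n\le q^2$. Choose $M\ge1$ so that the Fejér kernel $\mathsf F_M$ of degree $M$, normalized to mass $1$, satisfies $\|\mathsf F_M*X_{j,\phi}-X_{j,\phi}\|\le q^2$ for all $j,\phi$.

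Type $j\in\{1,2\}$ has one action for each $\phi\in\{0,T/n,\dots,(n-1)T/n\}$. Its rate is $\lambda_{j,\phi}$ and its function is

$$X^\circ_{j,\phi}(t)=(\mathsf F_M*X_{j,\phi})(t)-q\big(1-\cos\omega(t-\phi)\big)+c_{j,\phi},\qquad|c_{j,\phi}|\le q^2.$$

Choose the constants so that pairwise differences have only simple zeros and no three functions of one type meet. This excludes only a null set of constants: finitely many critical values for each pair, and a smooth planar curve for each triple.

At time $t$, the action with the nearest $\phi$ has value at least $V(t)-O(q^2)$. By (a), a greedy action must then have $\phi$ within $O(\sqrt q)$ of $t$ modulo $T$. By (b) and the Lipschitz bounds, the output of type $j$ is $f_j+O(\sqrt q)$, uniformly in time.

**Step 2: types that supply corrections.** Fix $A_0>0$ so small that, by (19), every shift of $A_0\cos\omega t$ satisfies (c) at rate $1$ with a density of degree one. For $1\le k\le M$, add an auxiliary type with the $k$ functions

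$$X^\circ_{k,l}=A_0\cos(\omega t-2\pi l/k),\qquad 0\le l<k,$$

all at rate $1$. Its output $Z_k$ has period $T/k$. On $|\omega t|<\pi/k$ it equals $A_0\cos\varphi\cos(\omega t-\varphi)$, where $\varphi=\arctan(\omega/\tau)$. For $k\ge2$,

$$|\operatorname{Im}\hat Z_k(k)|=\frac{kA_0\cos\varphi\sin\varphi}{2\pi}\int_{-\pi/k}^{\pi/k}\sin r\,\sin kr\,dr\ge\frac{2A_0\cos\varphi\sin\varphi}{\pi k}.$$

Also $\hat Z_1(1)\ne0$. Hence $|\hat Z_k(k)|\ge c_2/k$, with $c_2>0$ independent of $k$ and $M$.

In every type, the greedy action is now unique except at finitely many times per period. At each such time exactly two actions tie, and their difference has nonzero derivative. Let $K_0$ be the total number of these ties over all types.

**Step 3: a compact set of waveforms.** Let $\mathcal C$ be the set of families $X=(X_a)$ of $T$-periodic Lipschitz functions with

$$\|X_a-X_a^\circ\|\le\zeta,\qquad\|\dot X_a-\dot X_a^\circ\|_{L^\infty}\le\zeta.$$

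This set is convex and compact in the sup norm. For small $\zeta<A_0/2$, every $X\in\mathcal C$ has the same sequence of greedy actions, with $K_0$ ties. Near each tie, the derivative of the relevant difference has a fixed sign and modulus at least some $m_0>0$.

The outputs $U_s[X]$ of the types $s$ therefore have uniformly bounded variation and depend continuously on $X$ in $L^1$. Shrinking $\zeta$, we may assume that, throughout $\mathcal C$,

$$\|U_j[X]-f_j\|_{L^1}=O(\sqrt q)\quad(j=1,2),\qquad|\widehat{Z_k[X]}(k)|\ge\frac{c_2}{2k}\quad(1\le k\le M).\tag{20}$$

**Step 4: exact targets.** Fix an action $a$, and let $u_a^\circ=(1+\partial/\lambda_a)X_a^\circ$. For actions of types $1$ and $2$, take the densities $\mathsf F_M*\nu_j$, with $\nu_j$ from (c). For auxiliary actions, take the densities of Step 2. Convolve these densities with $U_1[X]$ and $U_2[X]$, and subtract the results from $u_a^\circ$.

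The remainder is a trigonometric polynomial of degree at most $M$. By (c) and (20), its $k$th coefficient is $O(\sqrt q\,k^{-3})$ for $k\ge1$. By (19) and (20), this harmonic can be supplied by $Z_k[X]$ with mass $O(\sqrt q\,k^{-2})$. The added mass is thus $O(\sqrt q)$, independently of $n$ and $M$. We fix $q$ so that it is less than $\gamma-\gamma_0$. Then

$$u_a^\circ=r_a[X]+\sum_s\nu_{a,s}[X]*U_s[X].\tag{21}$$

Here $r_a[X]$ is a constant, and the $\nu_{a,s}[X]$ are nonnegative trigonometric polynomials of degree at most $M$, with combined mass below $\gamma$. All of them depend continuously on $X$.

**Step 5: finitely many phases.** For $N>M$, define

$$p_{a,s,l}[X]=\frac TN\nu_{a,s}[X]\Big(\frac{lT}N\Big),\qquad u_a[X](t)=r_a[X]+\sum_s\sum_{l=0}^{N-1}p_{a,s,l}[X]\,U_s[X]\Big(t-\frac{lT}N\Big).$$

Since $N>M$, the weights have exactly the same total mass as the densities. The integrands in (21) have uniformly bounded variation. Hence there is $C'$, independent of $N$ and $X$, such that

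$$0\le p_{a,s,l}\le C'/N,\qquad\|u_a[X]-u_a^\circ\|\le C'/N.$$

Set $\Phi(X)_a=(1+\partial/\lambda_a)^{-1}u_a[X]$. The map $\Phi$ is continuous, because this filter maps $L^1$ continuously into the sup norm. The function $\Phi(X)_a-X_a^\circ$ and its derivative are bounded by $2\kappa C'/N$. For large $N$, the map $\Phi$ therefore sends $\mathcal C$ into itself.

By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. Fix $X=\Phi(X)$, together with its $r_a$ and $p_{a,s,l}$.

**Step 6: the MDP.** The states are the pairs $(s,l)$, with $s$ a type and $l\in\mathbb Z_N$, and one absorbing state. At $(s,l)$, an action $a$ of type $s$ pays $r_a$. It moves to $(s',l+l')$ with probability $p_{a,s',l'}/\gamma$, and to the absorbing state otherwise.

To equalize the action sets, add actions of rate $1$ that lead to the absorbing state and pay less than $\min_{a,t}X_a(t)$. At the absorbing state all rates are $1$, one action pays $0$, and the others pay $-1$. Let $d$ be proportional to the rates, so that $d_{\max}/d_{\min}\le\kappa$.

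On the added actions and at the absorbing state, set both tables equal to the rewards. Elsewhere set

$$Q^1((s,l),a)=X_a(t-lT/N),\qquad Q^2((s,l),a)=Y_a(t-lT/N).$$

The identities $\dot X_a=\lambda_a(u_a[X]-X_a)$ and $\dot Y_a=\tau\lambda_a(X_a-Y_a)$ say exactly that $(Q^1-Q^*,Q^2-Q^*)$ is a solution. It is periodic, and it is nonconstant because $\zeta<A_0/2$.

**Step 7: uniqueness.** Suppose that another solution agrees with this one at time $t_1$. At most $K_0$ states have a tie at $t_1$, since each tie of a type is attained by at most one copy $l$. Shortly after $t_1$, the two solutions select the same action at all other states.

The selections at the tied states can change any Bellman target by at most $C''/N$, where $C''$ is independent of $N$. Take $N$ so large that $4\kappa C''/N<m_0$. Shortly after $t_1$, the velocities of the two $Q^1$ tables then differ by less than $m_0/3$ in each entry. Each tied pair therefore separates in the same direction for both solutions.

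The two solutions thus obey the same linear differential equation just after $t_1$, and coincide there. The set of times at which they agree is closed, so forward uniqueness follows. □

### A.7 Proof of Theorem 2

Take $c_*=(c_1/2)^{1/3}$. Under (5), Proposition 1 gives a relaxed cycle with $\gamma_0<\gamma$. Let $z^\circ$ be the periodic solution from Proposition 2. By (4), a solution that reaches zero stays there. Hence $2\epsilon_0=\min_t\|z^\circ(t)\|$ is positive.

Start the algorithm at $z^\circ(0)$. By (11), the partial sums of the noise over $k\le t/\alpha$ tend to zero uniformly, in probability. Lemma 1 and forward uniqueness then give

$$\max_{k\le t/\alpha}\|z_k-z^\circ(k\Delta)\|\longrightarrow0\quad\text{in probability as }\alpha\to0.$$

This proves the stated limit.

If (2) held, then taking $k=\lfloor t/\alpha\rfloor$ and letting $\alpha\to0$ would give $\epsilon_0\le Ke^{-ct}\|z^\circ(0)\|$ for every $t$. This is impossible. □
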